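\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{insight}{Insight}
\numberwithin{equation}{section}

\newcommand{\Syn}{\mathbf{Syn}}
\newcommand{\Fam}{\mathbf{Fam}}
\newcommand{\Set}{\mathbf{Set}}
\newcommand{\Vect}{\mathbf{Vect}}
\newcommand{\Diff}{\mathbf{Diff}}
\newcommand{\real}{\mathbf{real}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
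\newcommand{\ev}{\mathrm{ev}}
\newcommand{\roll}{\mathrm{roll}}
\newcommand{\unroll}{\mathrm{unroll}}
\newcommand{\fold}{\mathrm{fold}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Df}{\overrightarrow{\mathcal{D}}}
\newcommand{\Dr}{\overleftarrow{\mathcal{D}}}

\title{A Short Correctness Proof of CHAD\\ for Expressive Total Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Lucatelli Nunes and V\'ak\'ar's correctness theorem for forward and
reverse mode Combinatory Homomorphic Automatic Differentiation (CHAD), on their total language
with tuple, sum, inductive, coinductive and function types. The hypotheses are theirs. CHAD and
its semantics are given as structure-preserving functors, the primitive operations are
differentiable and have correct derivatives, and coinductive and function types do not occur in
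the input or output type. We show that, once the shape of its input is fixed, such a program is
$\beta\eta$-equal to a straight-line program followed by constructors. This is a statement about
the source language alone, and one unary logical predicate proves it. Together with an
elementary decomposition of data types into shapes, it reduces correctness of both modes to the
chain rule.
\end{abstract}

\section{Introduction}\label{sec:intro}

Automatic differentiation (AD) turns a program for a function into a program for its derivative
(forward mode) or its transposed derivative (reverse mode). For a straight-line program, which
only composes and tuples primitive operations, the correctness of AD is the chain rule. For
programs that pass around functions and infinite streams the chain rule does not apply directly,
because the intermediate values do not lie in Euclidean spaces.

CHAD \cite{Elliott,VS} defines AD as a structure-preserving functor on the syntax. Lucatelli Nunes
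and V\'ak\'ar \cite{LV} extend it to a total language with tuple, sum, inductive, coinductive and
function types. Their main theorem \cite[Theorem~G and \S13.3]{LV} says that CHAD computes the
usual derivative of every program between \emph{data types}, that is, types built from real
arrays by tuples, sums and inductive types. It assumes that the primitive operations are
differentiable and that their derivatives are implemented correctly. All types may occur inside
the program.

Their proof \cite[\S\S11--13]{LV} takes about twenty pages. It builds a scone over the product of
three semantic categories and shows that the forgetful functor is monadic and comonadic. It then
lifts exponentials, initial algebras and terminal coalgebras along that functor, and analyses
inductive types by colimits of chains.

We prove the same theorem without these constructions. The proof has three parts:
\begin{itemize}
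\item a syntactic theorem saying that a program between data types is a straight-line program on
each shape of input (\S\ref{sec:traces});
\item a proof that the denotation of a data type is the coproduct of its shapes
(\S\ref{sec:normal});
\item the chain rule, which then gives differentiability and the correctness of both modes at
once (\S\ref{sec:correct}).
\end{itemize}
The only general facts we use are the universal properties of the type formers and Lambek's lemma
that the structure map of an initial algebra is invertible. In particular, we do not appeal to a
normalisation theorem.

From \cite{LV} we take the objects that the theorem is about: the language, and CHAD and its
semantics as structure-preserving functors (recalled in \S\S\ref{sec:background}--\ref{sec:spec}).
The construction of these functors is needed to state the theorem, and we do not revisit it. Our
proof starts where the proof in \cite{LV} starts and uses none of its lemmas.

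\section{Key ideas}\label{sec:ideas}

\subsection{Control flow depends only on the shape of the input}

A value of a data type consists of a \emph{shape}, such as the length of a list or the skeleton
of a tree, and a tuple of real arrays that fills it. Each shape $s$ of a data type $\rho$ has a
tuple type $\Gamma_s$ and a program $c_s:\Gamma_s\to\rho$, made of constructors, that does the
filling.

For example, let $\mathrm{powers}(v)$ generate the stream $1,\,1\cdot v,\,(1\cdot v)\cdot v,\dots$,
and let $\mathrm{dot}$ fold a list into a function on streams:
\[
\mathrm{dot}\,[\,]=\lambda z.\,0,\qquad
\mathrm{dot}(a::l)=\lambda z.\;a\cdot\mathrm{head}(z)+\mathrm{dot}(l)(\mathrm{tail}(z)).
\]
The polynomial evaluator $t(l,v)=\mathrm{dot}(l)(\mathrm{powers}(v))$ uses inductive, coinductive
and function types. On lists of length two, however, the $\beta$-laws give
\[
t([a_0,a_1],v)=a_0\cdot 1+(a_1\cdot(1\cdot v)+0).
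\]
This always happens. Primitive operations return real arrays, so no branch can depend on a real
number.

\begin{thmx}[Traces, Theorem~\ref{thm:trace}]
Let $t:\rho\to\rho'$ be a program between data types and $s$ a shape of $\rho$. There are a shape
$s'$ of $\rho'$ and a straight-line program $p$ such that $t\circ c_s=c_{s'}\circ p$ modulo
$\beta\eta$.
\end{thmx}

\subsection{A functor respects every equation}

CHAD is a functor on programs modulo $\beta\eta$, so it respects the equation
$t\circ c_s=c_{s'}\circ p$. It is correct on $p$ by the chain rule. It remains to know that the
$c_s$ denote the inclusions of the components of a coproduct, and this is an induction on types.

\begin{insight}
Functions and streams can be eliminated before differentiating. The proof then never has to
examine their (co)tangent spaces, and it is the same for both modes.
\end{insight}

\begin{thmx}[Correctness of CHAD, Theorem~\ref{thm:main}]
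Assume that the primitive operations are differentiable and that their derivatives are
implemented correctly. Then each data type denotes a countable coproduct of Euclidean spaces, each
program between data types denotes a differentiable map, and forward and reverse CHAD compute its
derivative and transposed derivative.
\end{thmx}

\section{Background: the source language}\label{sec:background}

\subsection{Types and programs}

The language is that of \cite[\S5]{LV}, written with categorical combinators. Its types are
\[
\tau::=\alpha\mid\real^n\mid\one\mid\tau\times\tau\mid\tau_1\sqcup\dots\sqcup\tau_m\mid
\mu\beta.\tau\mid\nu\beta.\tau\mid A\Rightarrow B,
\]
where $m\ge0$ and $A,B$ are closed types. If the free variables of $\tau$ are among
$\vec\alpha$, we write $\tau(\vec A)$ for the result of substituting closed types $\vec A$ for
them. We fix a set of primitive operations
$\op:\real^{n_1}\times\dots\times\real^{n_r}\to\real^n$.

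The category $\Syn$ is the free bicartesian closed category with these inductive and coinductive
types on the primitive operations. Its objects are the closed types. Its morphisms are the
\emph{programs} modulo $\beta\eta$, and they are generated by
\begin{itemize}
\item identities, composition and the primitive operations;
\item the maps $!:A\to\one$, projections $\pi_i$ and pairing $\langle f,g\rangle$;
\item coprojections $\iota_i$ and copairing $[f_1,\dots,f_m]$;
\item evaluation $\ev$ and currying $\Lambda(f)$;
\item for $M=(\mu\beta.\tau)(\vec A)$, the map $\roll:\tau(\vec A,M)\to M$, and
$\fold(a):M\to B$ for each $a:\tau(\vec A,B)\to B$;
\item for $N=(\nu\beta.\tau)(\vec A)$, the map $\unroll:N\to\tau(\vec A,N)$, and
$\gen(b):B\to N$ for each $b:B\to\tau(\vec A,B)$.
\end{itemize}
A program with several inputs is a program out of their product.

Each type acts as a functor $\vec f\mapsto\tau(\vec f)$ in its variables. Variables act as
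projections, ground and function types as constant functors, and $\one$, $\times$, $\sqcup$ as
usual. The remaining cases are
\begin{equation}\label{eq:action}
(\mu\beta.\tau)(\vec f)=\fold\bigl(\roll\circ\tau(\vec f,\id)\bigr),\qquad
(\nu\beta.\tau)(\vec f)=\gen\bigl(\tau(\vec f,\id)\circ\unroll\bigr).
\end{equation}
The programs $\fold(a)$ and $\gen(b)$ are the unique solutions of
\begin{equation}\label{eq:beta}
\fold(a)\circ\roll=a\circ\tau(\id,\fold(a)),\qquad
\unroll\circ\gen(b)=\tau(\id,\gen(b))\circ b.
\end{equation}
In particular, $\fold(\roll)=\id$.

\subsection{Structure-preserving functors}

A \emph{model} is a bicartesian closed category $\CC$ with chosen initial algebras and terminal
coalgebras for the functors built from constants and projections by $\times$, $\sqcup$, $\mu$ and
$\nu$. A functor $F:\Syn\to\CC$ is \emph{structure-preserving} if it strictly preserves all of the
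chosen structure. Reading a type $\tau$ in $\CC$, with $F(\real^n)$ for $\real^n$, gives a functor
$\tau_\CC$ that also obeys \eqref{eq:action}. We then have $F(\tau(\vec A))=\tau_\CC(F\vec A)$,
and $F(\roll)$ is the initial algebra of $\tau_\CC(F\vec A,-)$.

\subsection{Data types and their shapes}

A \emph{$\mu$-polynomial} is a type that contains neither $\nu$ nor $\Rightarrow$, and a
\emph{data type} is a closed $\mu$-polynomial. A \emph{flat type} is one built from the $\real^n$
by $\one$ and $\times$. The \emph{straight-line programs} are the programs between flat types that
are generated by identities, primitive operations, $!$, projections, pairing and composition.

\begin{definition}[Shapes]\label{def:shapes}
We generate inductively, for all data types $\rho$ at once, a set $\Sh(\rho)$ of \emph{shapes}.
Each shape $s$ comes with a flat type $\Gamma_s$ and a program $c_s:\Gamma_s\to\rho$.
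\[
\begin{array}{l|l|l|l}
\text{data type}&\text{shape}&\text{flat type}&\text{program}\\\hline
\rho=\real^n\text{ or }\one&\bullet&\rho&\id\\
\rho_1\times\rho_2&(s_1,s_2)\text{ for }s_i\in\Sh(\rho_i)&\Gamma_{s_1}\times\Gamma_{s_2}
&c_{s_1}\times c_{s_2}\\
\rho_1\sqcup\dots\sqcup\rho_m&\iota_i\,s\text{ for }s\in\Sh(\rho_i)&\Gamma_s&\iota_i\circ c_s\\
\rho=\mu\beta.\tau&\roll\,s\text{ for }s\in\Sh(\tau(\rho))&\Gamma_s&\roll\circ c_s
\end{array}
\]
Shapes are finite formal expressions, so each $\Sh(\rho)$ is countable.
\end{definition}

\section{Concrete denotational semantics for CHAD}\label{sec:spec}

\subsection{Families}

Let $\mathcal A$ be a category with finite products. The objects of $\Fam(\mathcal A)$ are the
set-indexed families $(X_i)_{i\in I}$ of objects of $\mathcal A$. A morphism
$(X_i)_{i\in I}\to(Y_j)_{j\in J}$ consists of an \emph{index map} $u:I\to J$ and
\emph{components} $X_i\to Y_{u(i)}$. Coproducts are disjoint unions of families, and the product
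of two families is $(X_i\times Y_j)_{(i,j)\in I\times J}$. Binary products therefore distribute
over all small coproducts.

\subsection{Derivatives}

Each flat type $\Delta$ names a Euclidean space $E_\Delta$, with $E_{\real^n}=\RR^n$, $E_\one=0$
and $E_{\Delta\times\Delta'}=E_\Delta\times E_{\Delta'}$. We give it the standard inner product.
Let $\Diff$ be the category of these spaces and differentiable maps. For $f:E\to E'$ in $\Diff$,
put
\[
\begin{array}{lll}
J_0:\Diff\to\Fam(\Set),&J_0E=\text{the singleton family }E,&J_0f=f,\\[2pt]
J_1:\Diff\to\Fam(\Vect),&J_1E=(E)_{x\in E},&J_1f=\bigl(f,(Df(x))_{x\in E}\bigr),\\[2pt]
J_2:\Diff\to\Fam(\Vect^{\op}),&J_2E=(E)_{x\in E},&J_2f=\bigl(f,(Df(x)^t)_{x\in E}\bigr).
\end{array}
\]
These are functors by the chain rule. They preserve finite products, because $D\pi_i(x)=\pi_i$,
$D\langle f,g\rangle(x)=\langle Df(x),Dg(x)\rangle$, and transposition turns projections and
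pairing into coprojections and copairing.

For a map $f=[\iota_{\phi(s)}\circ f_s]_s:\coprod_sE_s\to\coprod_{s'}E'_{s'}$ between coproducts
of Euclidean spaces, derivatives are taken componentwise \cite[\S\S10.3--10.4]{LV}. Thus $f$ is
\emph{differentiable} if every $f_s$ is, and its \emph{derivative} and \emph{transposed
derivative} are
\begin{equation}\label{eq:derivative}
[\iota_{\phi(s)}\circ J_1f_s]_s\qquad\text{and}\qquad[\iota_{\phi(s)}\circ J_2f_s]_s .
\end{equation}

\subsection{Semantic assumptions}

The transformations $\Df$ and $\Dr$ are defined in \cite[\S8]{LV} as structure-preserving functors
from $\Syn$ to categories of target programs. The semantics of the source and target languages
are likewise defined as structure-preserving functors \cite[\S10.5]{LV}. The correctness theorem
compares
\[
F_0=\sem{-},\qquad F_1=\sem{\Df(-)},\qquad F_2=\sem{\Dr(-)}.
\]
We use only the following about them. It consists of these definitions and the hypothesis on
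primitive operations in \cite[\S10.6]{LV}.

\begin{assumption}\label{ass}
The functors $F_0$, $F_1$, $F_2$ from $\Syn$ to $\Fam(\Set)$, $\Fam(\Vect)$, $\Fam(\Vect^{\op})$
are structure-preserving, and $F_k(\real^n)=J_k\RR^n$. For each primitive operation there is a
differentiable map $f_\op$ such that $F_k(\op)=J_kf_\op$ for $k=0,1,2$.
\end{assumption}

\begin{lemma}[Correctness for straight-line programs]\label{lem:chain}
Under Assumption~\ref{ass}, $F_k\Delta=J_kE_\Delta$ for every flat type $\Delta$. For every
straight-line program $p$ there is a differentiable map $f$ with $F_kp=J_kf$ for $k=0,1,2$.
\end{lemma}
\begin{proof}
By induction on $\Delta$ and on $p$: the $F_k$ and $J_k$ are functors that preserve finite
products, and the claim holds for ground types and primitive operations.
\end{proof}

\section{Traces, by a logical predicate}\label{sec:traces}

This section takes place entirely in $\Syn$. Fix a flat type $\Gamma$. A \emph{predicate} on a
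closed type $A$ is a set $P$ of programs $\Gamma\to A$. For predicates $P$ on $A$ and $Q$ on $B$
and a program $f:A\to B$, we write $f:P\to Q$ if $f\circ x\in Q$ for all $x\in P$.

\subsection{The logical predicate}

\begin{definition}\label{def:pred}
Given a type $\tau$ and predicates $\vec P$ on closed types $\vec A$, one for each variable, we
define a predicate $\widehat\tau(\vec P)$ on $\tau(\vec A)$ by recursion on $\tau$:
\begin{align*}
\widehat{\alpha_i}(\vec P)&=P_i,\qquad\qquad\widehat{\one}(\vec P)=\{!\},\\
\widehat{\real^n}(\vec P)&=\{x\mid x\text{ is straight-line}\},\\
\widehat{\tau_1\times\tau_2}(\vec P)&=\{x\mid\pi_i\circ x\in\widehat{\tau_i}(\vec P)
\text{ for }i=1,2\},\\
\widehat{\textstyle\bigsqcup_i\tau_i}(\vec P)&=\{\iota_i\circ y\mid 1\le i\le m,\
y\in\widehat{\tau_i}(\vec P)\},\\
\widehat{A\Rightarrow B}(\vec P)&=\{x\mid\ev\circ\langle x,y\rangle\in\widehat B
\text{ for all }y\in\widehat A\},\\
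\widehat{\mu\beta.\tau}(\vec P)&=\{x\mid\fold(a)\circ x\in Q
\text{ for all }Q\text{ and all }a:\widehat\tau(\vec P,Q)\to Q\},\\
\widehat{\nu\beta.\tau}(\vec P)&=\{\gen(b)\circ y\mid y\in Q
\text{ for some }Q\text{ and some }b:Q\to\widehat\tau(\vec P,Q)\}.
\end{align*}
Here $Q$ ranges over all predicates on all closed types. For closed $A$ the predicate does not
depend on $\vec P$, and we write it $\widehat A$.
\end{definition}

The last two clauses are chosen so that, by definition,
\begin{align}
a:\widehat\tau(\vec P,Q)\to Q\quad&\text{implies}\quad
\fold(a):\widehat{\mu\beta.\tau}(\vec P)\to Q,\label{eq:fold}\\
b:Q\to\widehat\tau(\vec P,Q)\quad&\text{implies}\quad
\gen(b):Q\to\widehat{\nu\beta.\tau}(\vec P).\label{eq:gen}
\end{align}
Each clause refers to the immediate subexpressions only through their predicates. So, by induction
on $\tau$, the definition commutes with substitution of a closed type $B$:
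\begin{equation}\label{eq:subst}
\widehat{\tau[B/\beta]}(\vec P)=\widehat\tau(\vec P,\widehat B).
\end{equation}
Since $x=\langle\pi_1\circ x,\pi_2\circ x\rangle$, an induction on flat types $\Delta$ also gives
\begin{equation}\label{eq:flat}
\widehat\Delta=\{x:\Gamma\to\Delta\mid x\text{ is straight-line}\}.
\end{equation}

\subsection{Every program preserves the predicate}

Call a type $\tau$ \emph{monotone} if $\tau(\vec f):\widehat\tau(\vec P)\to\widehat\tau(\vec P')$
whenever $f_i:P_i\to P'_i$ for all $i$.

\begin{lemma}\label{lem:roll}
Let $\tau$ be monotone, $M=\widehat{\mu\beta.\tau}(\vec P)$ and
$N=\widehat{\nu\beta.\tau}(\vec P)$. Then
\[
\roll:\widehat\tau(\vec P,M)\to M\qquad\text{and}\qquad\unroll:N\to\widehat\tau(\vec P,N).
\]
\end{lemma}
\begin{proof}
Let $x\in\widehat\tau(\vec P,M)$ and $a:\widehat\tau(\vec P,Q)\to Q$. By \eqref{eq:fold} we have
$\fold(a):M\to Q$, so \eqref{eq:beta} and monotonicity give
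\[
\fold(a)\circ\roll\circ x=a\circ\tau(\id,\fold(a))\circ x\in Q.
\]
Hence $\roll\circ x\in M$. An element of $N$ has the form $\gen(b)\circ y$ with $y\in Q$ and
$b:Q\to\widehat\tau(\vec P,Q)$. By \eqref{eq:gen} we have $\gen(b):Q\to N$, so in the same way
\[
\unroll\circ\gen(b)\circ y=\tau(\id,\gen(b))\circ b\circ y\in\widehat\tau(\vec P,N).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mono}
Every type is monotone.
\end{lemma}
\begin{proof}
By induction on the type. Variables are monotone by definition. Ground, unit and function types
act by identities, and products and sums act componentwise. Now let $\tau$ be monotone and
$f_i:P_i\to P'_i$. Put $M'=\widehat{\mu\beta.\tau}(\vec P')$ and
$N=\widehat{\nu\beta.\tau}(\vec P)$. Lemma~\ref{lem:roll} gives
\[
\roll\circ\tau(\vec f,\id):\widehat\tau(\vec P,M')\to M',\qquad
\tau(\vec f,\id)\circ\unroll:N\to\widehat\tau(\vec P',N).
\]
Apply \eqref{eq:fold} to the first map and \eqref{eq:gen} to the second. By \eqref{eq:action}, the
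results say that $\mu\beta.\tau$ and $\nu\beta.\tau$ are monotone.
\end{proof}

\begin{proposition}\label{prop:fund}
Every program $t:A\to B$ satisfies $t:\widehat A\to\widehat B$.
\end{proposition}
\begin{proof}
By induction on an expression for $t$. Identities, composition, $!$, projections, pairing and
coprojections are immediate from Definition~\ref{def:pred}, and primitive operations from
\eqref{eq:flat}. Copairing, evaluation and currying follow from the equations
\[
[f_1,\dots,f_m]\circ\iota_i\circ y=f_i\circ y,\qquad
\ev\circ x=\ev\circ\langle\pi_1\circ x,\pi_2\circ x\rangle,\qquad
\ev\circ\langle\Lambda(f)\circ x,y\rangle=f\circ\langle x,y\rangle.
\]
For the last four cases, rewrite the predicates by \eqref{eq:subst}. Then $\fold$ and $\gen$ are
\eqref{eq:fold} and \eqref{eq:gen} with $Q$ the predicate of the carrier, and $\roll$ and
$\unroll$ are Lemma~\ref{lem:roll}, which applies by Lemma~\ref{lem:mono}.
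\end{proof}

\subsection{The predicate at data types}

For a data type $\rho$, define the predicate
\[
V_\rho=\{c_s\circ p\mid s\in\Sh(\rho),\ p:\Gamma\to\Gamma_s\text{ straight-line}\}.
\]

\begin{lemma}\label{lem:values}
For every $\mu$-polynomial $\tau$ and all data types $\vec\rho$, we have
$\widehat\tau(V_{\vec\rho})\subseteq V_{\tau(\vec\rho)}$, where
$V_{\vec\rho}=(V_{\rho_i})_i$. In particular, $\widehat\rho\subseteq V_\rho$ for every data type
$\rho$.
\end{lemma}
\begin{proof}
By induction on $\tau$, for all $\vec\rho$ at once. For variables, $\real^n$ and $\one$ the two
sides are equal. Products and sums follow from
\[
\langle c_{s_1}\circ p_1,c_{s_2}\circ p_2\rangle=c_{(s_1,s_2)}\circ\langle p_1,p_2\rangle,
\qquad\iota_i\circ c_s\circ p=c_{\iota_is}\circ p.
\]
For $\mu\beta.\tau$, let $\rho=(\mu\beta.\tau)(\vec\rho)$. The induction hypothesis gives
$\widehat\tau(V_{\vec\rho},V_\rho)\subseteq V_{\tau(\vec\rho,\rho)}$. Since
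$\roll\circ c_s=c_{\roll\,s}$, it follows that
$\roll:\widehat\tau(V_{\vec\rho},V_\rho)\to V_\rho$. By \eqref{eq:fold},
$\id=\fold(\roll)$ maps $\widehat{\mu\beta.\tau}(V_{\vec\rho})$ into $V_\rho$.
\end{proof}

\begin{theorem}[Traces]\label{thm:trace}
Let $t:\rho\to\rho'$ be a program between data types and let $s\in\Sh(\rho)$. There are
$s'\in\Sh(\rho')$ and a straight-line program $p:\Gamma_s\to\Gamma_{s'}$ such that
$t\circ c_s=c_{s'}\circ p$ in $\Syn$.
\end{theorem}
\begin{proof}
Take $\Gamma=\Gamma_s$. By \eqref{eq:flat}, $\id\in\widehat\Gamma$. Proposition~\ref{prop:fund},
applied to the program $t\circ c_s$, gives $t\circ c_s\in\widehat{\rho'}$. By
Lemma~\ref{lem:values}, $\widehat{\rho'}\subseteq V_{\rho'}$.
\end{proof}

\section{Inductive data types: a normal form}\label{sec:normal}

\begin{proposition}[A data type is the coproduct of its shapes]\label{prop:normal}
Let $\mathcal A$ have finite products, let $\CC=\Fam(\mathcal A)$ be a model, and let
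$F:\Syn\to\CC$ be structure-preserving. For every data type $\rho$, the morphism
\[
e_\rho=[Fc_s]_s:\ S_\rho=\coprod_{s\in\Sh(\rho)}F\Gamma_s\longrightarrow F\rho
\]
is invertible.
\end{proposition}
\begin{proof}
We show that $e_\rho$ is monic and has a section.

\emph{It is monic.} Call a morphism of families an \emph{embedding} if its index map is injective
and its components are invertible. Embeddings are monic and are closed under composition and
binary products. Coprojections and isomorphisms are embeddings, and so is $F(\roll)$ by Lambek's
lemma. By induction on $s$, each $Fc_s$ is therefore an embedding.

For distinct shapes $s,s'$ of one type, the index maps of $Fc_s$ and $Fc_{s'}$ have disjoint
images, again by induction on $s$. Indeed, two distinct pairs differ in some coordinate, and the
induction hypothesis applies there. Different coprojections have disjoint images. In the remaining
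cases $s$ and $s'$ begin with the same $\iota_i$ or with $\roll$, and an injective map preserves
disjointness. Hence $e_\rho$ is an embedding.

\emph{It has a section.} We prove the following by induction on the $\mu$-polynomial $\tau$, for
all data types $\vec\rho$ at once:
\begin{equation}\label{eq:factor}
\tau_\CC(e_{\vec\rho}):\tau_\CC(S_{\vec\rho})\to F(\tau(\vec\rho))
\quad\text{factors through}\quad e_{\tau(\vec\rho)}.
\end{equation}
For $\tau=\rho$ closed, this says that $\id_{F\rho}$ factors through $e_\rho$, as required.

For a variable there is nothing to prove, and for $\real^n$ and $\one$ the map $e$ is invertible.
By Definition~\ref{def:shapes} and distributivity, the maps
\[
e_{\rho_1}\times e_{\rho_2},\qquad\textstyle\bigsqcup_ie_{\rho_i},\qquad
F(\roll)\circ e_{\sigma(\mu\beta.\sigma)}
\]
agree, up to an isomorphism of their domains, with $e_{\rho_1\times\rho_2}$,
$e_{\bigsqcup_i\rho_i}$ and $e_{\mu\beta.\sigma}$. The first two settle products and sums.

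For $\mu\beta.\tau$, let $\rho=(\mu\beta.\tau)(\vec\rho)$. By the induction hypothesis,
$\tau_\CC(e_{\vec\rho},e_\rho)$ factors through $e_{\tau(\vec\rho,\rho)}$. So, by the third
identification above, there is a map $a:\tau_\CC(S_{\vec\rho},S_\rho)\to S_\rho$ with
\[
e_\rho\circ a=F(\roll)\circ\tau_\CC(e_{\vec\rho},e_\rho)=b\circ\tau_\CC(\id,e_\rho),
\qquad\text{where }b=F(\roll)\circ\tau_\CC(e_{\vec\rho},\id).
\]
Thus $e_\rho$ is a homomorphism of $\tau_\CC(S_{\vec\rho},-)$-algebras from $a$ to $b$. By
\eqref{eq:action} and initiality,
\[
(\mu\beta.\tau)_\CC(e_{\vec\rho})=\fold(b)=e_\rho\circ\fold(a),
\]
which is \eqref{eq:factor}.
\end{proof}

\section{Correctness of CHAD for inductive data types}\label{sec:correct}

Write $E_s$ for the Euclidean space $E_{\Gamma_s}$ of a shape $s$.

\begin{theorem}[Correctness of CHAD]\label{thm:main}
Suppose that Assumption~\ref{ass} holds. For every data type $\rho$ and $k=0,1,2$, the
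constructors give an isomorphism
\[
e^k_\rho=[F_kc_s]_s:\coprod_{s\in\Sh(\rho)}J_kE_s\longrightarrow F_k\rho .
\]
Under these identifications, for every program $t:\rho\to\rho'$ between data types, $\sem t$ is
differentiable, $\sem{\Df(t)}$ is its derivative, and $\sem{\Dr(t)}$ is its transposed derivative.
\end{theorem}
\begin{proof}
The first claim is Proposition~\ref{prop:normal}, since $F_k\Gamma_s=J_kE_s$ by
Lemma~\ref{lem:chain}.

For each $s\in\Sh(\rho)$, Theorem~\ref{thm:trace} gives a shape $\phi(s)$ and a straight-line
program $p_s$ with $t\circ c_s=c_{\phi(s)}\circ p_s$. Lemma~\ref{lem:chain} gives a differentiable
map $f_s:E_s\to E_{\phi(s)}$ with $F_kp_s=J_kf_s$ for all three $k$. Applying $F_k$ to the
equation, we get $F_kt\circ F_kc_s=F_kc_{\phi(s)}\circ J_kf_s$ for every $s$. That is,
\[
(e^k_{\rho'})^{-1}\circ F_kt\circ e^k_\rho=[\iota_{\phi(s)}\circ J_kf_s]_s .
\]
For $k=0$, this says that $\sem t$ has the differentiable components $f_s$. For $k=1$ and $k=2$,
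the right-hand sides are its derivative and transposed derivative \eqref{eq:derivative}.
\end{proof}

This is Theorem~G of \cite{LV}, with the identification of a data type with a coproduct of
Euclidean spaces written out. When $\rho$ and $\rho'$ are flat, each has a single shape and
$c_s=\id$. The conclusion then reads $\sem{\Df(t)}=J_1\sem t$ and $\sem{\Dr(t)}=J_2\sem t$, which
is Theorem~A of \cite{LV}.

\begin{remark}[Scope]
Each $f_s$ is built from the primitive operations by composition and tupling. So $\sem t$ is
$C^r$, smooth or analytic whenever all primitive operations are. On the other hand,
Theorem~\ref{thm:trace} relies on the language being total and on primitive operations returning
real arrays. It fails as stated if one adds branching on real numbers or general recursion.
Neither is part of the language of \cite{LV}.
\end{remark}

\section{Related work}\label{sec:related}

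Theorem~\ref{thm:main} is due to Lucatelli Nunes and V\'ak\'ar \cite{LV}, as is the observation
that data types denote coproducts of Euclidean spaces. Their proof extends the semantic logical
relations of \cite{HSV,VS}, which relate differentiable maps to their candidate derivatives. We
know of no other proof for the full language. The later paper \cite{LSV} obtains correctness of a
simply typed treatment of variants by reduction to the dependently typed theorem. In
\cite[Theorem~2.6]{LPV}, the first-order case with products and variants is derived directly from
a universal property, much as in our Lemma~\ref{lem:chain}. Atkey and Perera \cite{AP} prove a
related result at first-order types for a CHAD-style semantics of data provenance. The sconing
theory of \cite{LV} applies to general comma categories, and our argument does not recover it.

The idea of reducing a program to a first-order one before differentiating is not ours. Brunel,
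Mazza and Pagani \cite{BMP} prove a reverse mode transformation sound on the simply typed
$\lambda$-calculus by reducing terms to computational graphs. Alvarez-Picallo et al.\ \cite{AGSZ}
argue similarly with string diagrams. These are the closest precedents for our strategy. Traces
also underlie the work of Abadi and Plotkin \cite{AbP} and of Mazza and Pagani \cite{MP} on
languages with conditionals and recursion.

The technique of \S\ref{sec:traces} is the computability method of Tait and Girard
\cite{Tait,GLT}. Predicates on open terms of this kind appear in gluing proofs of conservativity
\cite{Crole} and in the open logical relations of Barthe et al.\ \cite{BCDG}. Our clauses for
$\mu$ and $\nu$ follow the impredicative encodings of these types; compare Matthes's
elimination-based predicates \cite{Matthes}. Hermida and Jacobs \cite{HJ} lift (co)algebras to
categories of predicates. Abel and Altenkirch \cite{AA} prove strong normalisation for interleaved
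inductive and coinductive types. We need only an equation in $\Syn$, so our predicates carry no
saturation conditions. The separation of a value into shape and contents goes back to Jay
\cite{Jay} and to containers \cite{AAG}.

What this paper adds is the combination: tracing one shape at a time handles nested inductive and
coinductive types, and the correctness theorem for both modes of CHAD then follows from the chain
rule.

\end{document}
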